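# The Onset of Local Suboptimality in Finitely Repeated Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subgame-perfect equilibrium of a finitely repeated game is locally suboptimal if, after some history, it prescribes a profile that is not a Nash equilibrium of the stage game. Yang and Rinard characterized the 2-player games where this can happen, and showed that it may take arbitrarily many rounds. We ask which games need many rounds. We allow mixed strategies, with only realized actions observed and no public randomization.

We prove that three rounds suffice in every 2-player game where each player has more than one stage-equilibrium payoff, unless the equilibrium set is a single product of simplices against which all other actions are strictly inferior. The number three is best possible, and for the exceptional games we give the least horizon exactly. In nondegenerate 2-player games, local suboptimality occurs within three rounds or never. In generic ones, it occurs within two rounds or never. Three players behave differently: for every $T$ there is a nonempty open set of $2\times2\times5$ games where local suboptimality occurs, but only with more than $T$ rounds.

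## 1 Introduction

We study how long a game must be repeated before rational players can be induced to give up payoff in some round. Let $G(T)$ be the $T$-fold repetition of a stage game $G$. Following Yang and Rinard [17], *local suboptimality* occurs in a subgame-perfect equilibrium (SPE) of $G(T)$ if the profile prescribed after some history is not a Nash equilibrium of $G$. We call the least $T$ for which this is possible the *onset* $\tau(G)$, and set $\tau(G)=\infty$ if there is no such $T$.

Yang and Rinard characterize the 2-player games with $\tau(G)<\infty$. They also bound $\tau(G)$ from above [17, Corollary 2]. Their bounds divide the gain from a deviation by the spread of the stage-equilibrium payoffs, so they are unbounded even for $2\times2$ games. They also give games whose onset really is arbitrarily large [17, Section 3.4]. This fits the usual intuition that a weak threat must be repeated many times to outweigh a strong temptation. We ask how far that intuition is right.

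**Question 1.** Which stage games have a large but finite onset?

The example in [17] has many ties among its payoffs, which suggests a second question.

**Question 2.** Can a large finite onset persist under all small perturbations of the payoffs?

### 1.1 Summary of Results

**A universal bound for 2-player games.** Suppose each player has more than one stage-equilibrium payoff. We prove that $\tau(G)\le3$ unless $G$ is a *block game*, meaning that its equilibrium set is a product $\Delta R\times\Delta C$ against which all actions outside $R$ and $C$ are strictly inferior (Theorem 1). The bound is attained, and it depends on neither the payoffs nor the number of actions. For block games we determine $\tau(G)$ exactly. The same formula gives the exact onset of the example in [17].

The bound follows from a fact about one-shot games (Theorem 2). Take any three payoff vectors that differ pairwise in both coordinates. In any 2-player game that is not a block game, we can create a new equilibrium by adding one of the three vectors to each cell of the payoff matrix.

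**Nondegenerate and generic 2-player games.** A nondegenerate 2-player game has $\tau(G)\le3$ unless all its equilibria have the same payoff vector, in which case $\tau(G)=\infty$. A generic 2-player game with more than one equilibrium has $\tau(G)=2$ (Theorem 3). So for two players the answer to Question 2 is no.

**Three players.** For three players the answer is yes. For every $T$, there is a nonempty open set of $2\times2\times5$ games with $T<\tau(G)<\infty$ (Theorem 4).

## 2 The Model

A stage game $G$ has $n$ players, finite action sets $A_k$, and payoffs $u_k:A\to\mathbb R$, where $A=\prod_kA_k$. Functions on $A$ extend to mixed profiles by taking expectations. We write $\mathrm{Nash}(G)$ for the set of mixed Nash equilibria, $V\subseteq\mathbb R^n$ for the set of their payoff vectors, and $V_k$ for the projection of $V$ to coordinate $k$.

In $G(T)$, players use behavior strategies, observe all past realized actions, and maximize the sum of their payoffs. There is no public randomization. The last round of an SPE is always a stage equilibrium, so $\tau(G)\ge2$.

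For $w:A\to\mathbb R^n$, let $G+w$ be the game with payoffs $u+w$.

**Definition 1.** A set $W\subseteq\mathbb R^n$ *unsettles* $G$ if $\mathrm{Nash}(G+w)\not\subseteq\mathrm{Nash}(G)$ for some $w:A\to W$.

Let $E_t$ be the set of SPE payoff vectors of $G(t)$. Then $E_1=V$, and $E_t$ contains every sum of $t$ elements of $V$. A strategy profile of $G(t+1)$ is an SPE exactly when its continuations after the first round are SPEs and its first-round profile is an equilibrium of $G+w$, where $w$ lists the continuation payoffs. Applying this to the subgame that starts with a non-Nash profile gives
$$\tau(G)=1+\min\{t\ge1: E_t\text{ unsettles }G\}.\tag{1}$$

We often use the following *balance condition*, obtained by subtracting the indifference conditions of the two games:
$$\sigma\in\mathrm{Nash}(G)\cap\mathrm{Nash}(G+w)\ \Longrightarrow\ w_k(\cdot,\sigma_{-k})\text{ is constant on }\operatorname{supp}\sigma_k\text{ for each }k.\tag{2}$$

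With two players, player 1 chooses a row $i$ or a mixture $x$, and player 2 chooses a column $j$ or a mixture $y$. The sets $B_1(y)$ and $B_2(x)$ of pure best responses always refer to $G$ itself.

**Definition 2.** A *block* is a nonempty set $R\times C\subseteq A_1\times A_2$ such that $B_1(j)=R$ for all $j\in C$ and $B_2(i)=C$ for all $i\in R$. Its *face* is $\Delta R\times\Delta C$. We call $G$ a *block game* if $\mathrm{Nash}(G)$ is the face of one block.

**Definition 3.** A *separated triple* is a set of three vectors in $\mathbb R^2$ with distinct first coordinates and distinct second coordinates.

Finally, let $L_k=\max V_k-\min V_k$, and let
$$r_k(\sigma)=\max_{a\in A_k}u_k(a,\sigma_{-k})-\min_{a\in\operatorname{supp}\sigma_k}u_k(a,\sigma_{-k}).$$
Define $t^*(G)$ as the least integer $t\ge1$ such that some $\sigma\notin\mathrm{Nash}(G)$ has $r_k(\sigma)\le tL_k$ for every $k$. Set $t^*(G)=\infty$ if there is no such $t$.

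## 3 Motivating Examples

### 3.1 Example Game where Mixing Removes the Delay

**Example 1.** Consider this stag hunt, with $M>0$ large.

| | hare | stag |
|---|---|---|
| **hare** | $(0,0)$ | $(1,-M)$ |
| **stag** | $(-M,1)$ | $(3,3)$ |

The equilibrium payoffs range from $0$ to $3$, and every non-Nash pure profile costs one player $M$. The upper bound on $\tau(G)$ in [17] is $1+2M/3$.

However, $\tau(G)=2$. In the second round, let both players hunt stag if both did so in the first round, and hare otherwise. It is then an equilibrium for each to hunt stag with probability $M/(M+5)$ in the first round. This is not a stage equilibrium, since the mixed stage equilibrium has probability $M/(M+2)$.

Here the reward simply moves a mixed equilibrium. In a larger game, a reward of fixed size may destroy that equilibrium instead, and without public randomization we cannot scale the reward down. This is the difficulty that Section 4 overcomes.

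### 3.2 Example Game where Exactly Three Rounds Are Needed

**Example 2.** Consider the following game.

| | $a$ | $b$ |
|---|---|---|
| $a$ | $(3,3)$ | $(2,3)$ |
| $b$ | $(3,2)$ | $(0,0)$ |

Let players 1 and 2 play $b$ with probabilities $s$ and $t$. The equilibria are the profiles with $st=0$, so $V=([2,3]\times\{3\})\cup(\{3\}\times[2,3])$.

Take any $w:A\to V$. One coordinate of $w(a,a)$ equals $3$, and by symmetry we may assume it is the first. In $G+w$, player 1's gain from playing $b$ instead of $a$ is then at most $(1-t)\cdot0+t(-2+1)=-t$. So every equilibrium of $G+w$ has $st=0$, and $\tau(G)>2$. This is not a block game, so Theorem 1 below gives $\tau(G)=3$.

### 3.3 Example Games where the Delay Is Long

In both of the next examples, Proposition 1 below gives $\tau(G)=1+t^*(G)$.

**Example 3.** Each player has actions $0,1,2$. A player receives $1$ if the opponent plays $1$, and pays $M>0$ for playing $2$. This is a block game with $R=C=\{0,1\}$ and $V=[0,1]^2$. Its onset is $1+\lceil M\rceil$. Block games are therefore a real exception to the bound of three.

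**Example 4.** The example of [17, Section 3.4] is the following game, with $\alpha<2$.

| | $a_2$ | $b_2$ |
|---|---|---|
| $a_1$ | $(3,2)$ | $(\alpha,1)$ |
| $b_1$ | $(3,2)$ | $(2,2)$ |
| $c_1$ | $(\alpha,1)$ | $(2,2)$ |

Here $V=[2,3]\times\{2\}$. A non-Nash profile with $r_2=0$ must use both $a_1$ and $c_1$. If $b_2$ has probability $t$, then $r_1=\max\{(2-\alpha)t,(3-\alpha)(1-t)\}$. Every $t$ is possible when $a_1$ and $c_1$ have equal probabilities. Minimizing over $t$ gives
$$\tau(G)=1+\left\lceil\frac{(2-\alpha)(3-\alpha)}{5-2\alpha}\right\rceil.$$
This closes the gap, a factor of about two, between the bounds in [17]. The game is not a block game, so Theorem 1 needs its hypothesis on both players.

## 4 The General 2-Player Case

**Theorem 1 (2-player, onset).** Let $G$ be a 2-player game with $|V_1|>1$ and $|V_2|>1$.

1. If $G$ is not a block game, then $\tau(G)\le3$. If in addition $V$ contains a separated triple, then $\tau(G)=2$.
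2. If $G$ is a block game, then $\tau(G)=1+t^*(G)$.

The main work is to prove the following statement.

**Theorem 2 (2-player, three continuation payoffs).** A 2-player game is unsettled by every separated triple if and only if it is not a block game.

The idea is to choose a mixed equilibrium of minimal support and vary the continuation payoffs in two of its cells. This gives four games. We arrange that the chosen equilibrium survives in exactly one of them, while the index of every other part of the old equilibrium set depends on at most one of the two cells. Without a new equilibrium, the indices cannot sum to one in all four games.

### 4.1 The Index

Let $\Phi_G(x,y)$ be the point of $\Delta A_1\times\Delta A_2$ nearest to $(x+u_1(\cdot,y),\,y+u_2(x,\cdot))$. This map is defined on $\mathbb R^{A_1}\times\mathbb R^{A_2}$ by linear extension, and its fixed points are the equilibria of $G$ [9].

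Call $Z\subseteq\mathrm{Nash}(G)$ *isolated* if it is open and closed in $\mathrm{Nash}(G)$. Its *index* is the Brouwer degree of $\mathrm{id}-\Phi_G$ on a small neighborhood of $Z$. An equilibrium is *quasi-strict* if every pure best response has positive probability. We use three standard facts (see [9, 11]).

- **(I1)** The index is additive over disjoint isolated sets, and $\mathrm{Nash}(G)$ has index $1$.
- **(I2)** If no game on a continuous path has an equilibrium on the boundary of a bounded open set $U$, then the total index of the equilibria in $U$ is constant along the path.
- **(I3)** An isolated quasi-strict equilibrium has index $\pm1$. A strict equilibrium has index $1$.

Fact (I3) holds because $\Phi_G$ is affine near a quasi-strict equilibrium and constant near a strict one.

**Lemma 1.** Distinct blocks share no row and no column. The face $F$ of a block is an isolated set of equilibria with index $1$. Moreover, in all games close to $G$, all equilibria in some fixed neighborhood of $F$ lie in $F$.

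*Proof.* Any row or column of a block determines the block. At each point of $F=\Delta R\times\Delta C$, the sets of best responses are exactly $R$ and $C$. So $F\subseteq\mathrm{Nash}(G)$, and the other actions remain strictly inferior at nearby profiles of nearby games. This proves the last claim and shows that $F$ is isolated.

Now give player 1 a small bonus for playing one row $i\in R$, and player 2 a small bonus for playing one column $j\in C$. The only equilibrium left in $F$ is the strict equilibrium $(i,j)$. By (I2) and (I3), $F$ has index $1$. ∎

### 4.2 Games That a Triple Does Not Unsettle

In Lemmas 2–4, $W$ is a separated triple that does not unsettle $G$, and $N=\mathrm{Nash}(G)$. Thus $\mathrm{Nash}(G+w)\subseteq N$ for all $w:A\to W$. Each lemma also holds with the players exchanged.

**Lemma 2.** Let $(x,y)\in N$. Suppose that $x'$ is supported on $B_1(y)$ and that $u_2(x',\cdot)$ is constant on $\operatorname{supp}y$. Then the segment from $(x,y)$ to $(x',y)$ lies in $N$.

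*Proof.* Put $x^\lambda=(1-\lambda)x+\lambda x'$. The set $\Lambda=\{\lambda\in[0,1]:(x^\lambda,y)\in N\}$ is closed and contains $0$.

Let $w$ equal player 2's best vector of $W$ on the columns in $\operatorname{supp}y$, and player 2's worst vector elsewhere. In $G+w$, every $x^\lambda$ is a best response to $y$, and the columns in $\operatorname{supp}y$ tie against $x^\lambda$. If $\lambda\in\Lambda$, all other columns are strictly inferior against $x^\lambda$ in $G+w$. So for $\mu\in[0,1]$ near $\lambda$ we have $(x^\mu,y)\in\mathrm{Nash}(G+w)\subseteq N$. Hence $\Lambda$ is also open, and $\Lambda=[0,1]$. ∎

**Lemma 3.** Every equilibrium in which some player uses a pure strategy lies in the face of a block.

*Proof.* Lemma 2 gives the following implication and its counterpart for player 2:
$$(x,j)\in N\ \Longrightarrow\ (i,j)\in N\text{ for all }i\in B_1(j).\tag{3}$$
So it suffices to show that $B_1(j)\times B_2(i)$ is a block whenever $(i,j)$ is a pure equilibrium.

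Take $i'\in B_1(j)$ and $j'\in B_2(i)$. By (3), $(i',j)$ and $(i,j')$ are equilibria. We claim that $(i',j')$ is one too. If it is not, then (3) gives
$$\alpha:=u_1(i,j')-u_1(i',j')>0,\qquad\beta:=u_2(i',j)-u_2(i',j')>0.$$

We construct $w:A\to W$. Outside $\{i,i'\}\times\{j,j'\}$, put player 1's worst vector in columns $j,j'$, player 2's worst vector in rows $i,i'$, and any vector elsewhere. In $G$, row $i$ is a best response to both $j$ and $j'$, and column $j$ is a best response to both $i$ and $i'$. So every equilibrium of the $2\times2$ restriction of $G+w$ is an equilibrium of $G+w$.

In this restriction, let $g_1(t)$ be player 1's gain from $i'$ over $i$ when $j'$ has probability $t$. Let $g_2(s)$ be player 2's gain from $j'$ over $j$ when $i'$ has probability $s$. We choose $w$ on the four cells, with rows $i,i'$ and columns $j,j'$, according to three cases.

**Case (a).** Some $\ell,h\in W$ have $\ell_1<h_1$ and $\ell_2<h_2$. Use $\begin{pmatrix}\ell&h\\h&\ell\end{pmatrix}$. Then $g_k(0)>0>g_k(1)$ for $k=1,2$.

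If case (a) fails, then $W=\{\ell,m,h\}$ with $\ell_1<m_1<h_1$ and $\ell_2>m_2>h_2$.

**Case (b).** $\alpha\le h_1-\ell_1$. Use $\begin{pmatrix}h&\ell\\\ell&h\end{pmatrix}$. Then $g_1(0)<0\le g_1(1)$ and $g_2(0)>0>g_2(1)$.

**Case (c).** $\alpha>h_1-\ell_1$. Use $\begin{pmatrix}m&\ell\\h&h\end{pmatrix}$. Then $g_k(0)>0>g_k(1)$ for $k=1,2$.

In each case there are $s,t\in(0,1]$ with $g_1(t)=g_2(s)=0$, and they give an equilibrium of $G+w$. This equilibrium uses $i'$, which in $G$ is worse than $i$ by $\alpha t>0$. The contradiction proves the claim.

Thus $B_1(j)\times B_2(i)\subseteq N$ for every pure equilibrium $(i,j)$. For $j'\in B_2(i)$, this gives $B_1(j)\subseteq B_1(j')$. The same statement for the equilibrium $(i,j')$ gives the reverse inclusion. Symmetrically, $B_2(i')=B_2(i)$ for all $i'\in B_1(j)$. So $B_1(j)\times B_2(i)$ is a block. ∎

In a degenerate game, the index of an equilibrium can depend on a cell that no unilateral deviation reaches. The next lemma rules this out in the situations we need.

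**Lemma 4.** Let $w,w':A\to W$ differ only in the cell $(i,j)$. Let $Z$ be an isolated set of equilibria of both $G+w$ and $G+w'$. Suppose that every $(x,y)\in Z$ satisfies $x_i=y_j=0$ and

1. $i\notin B_1(y)$;
2. $u_2(x,j)+\min_{v\in W}v_2<u_2(x,y)+w_2(x,y)$.

Then $Z$ has the same index in both games.

*Proof.* Put $w^\lambda=(1-\lambda)w+\lambda w'$. By (I2), it suffices to find a neighborhood of $Z$ in which no game $G+w^\lambda$ has an equilibrium outside $Z$. Suppose there is none. Then there are equilibria $(x^n,y^n)\notin Z$ of $G+w^{\lambda_n}$ converging to some $(x,y)\in Z$. Passing to a subsequence, we may assume that $\lambda_n$ converges and that the supports do not depend on $n$.

**Case $x^n_i=0$.** Against $(x^n,y^n)$, the cell $(i,j)$ affects only the payoff of the unused row $i$. So $(x^n,y^n)$ is an equilibrium of whichever of $G+w$ and $G+w'$ pays player 1 less in that cell. This contradicts the isolation of $Z$ in that game.

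**Case $x^n_i>0$.** Obtain $w''$ from $w$ by putting player 2's worst vector in all of column $j$. We show that $(x^n,y)$ is an equilibrium of $G+w''$ for large $n$.

Each row in the common support of the $x^n$ is a best response to $y^n$ in $G+w^{\lambda_n}$. Taking limits and using $y_j=0$, it is a best response to $y$ in $G+w''$.

Each column in $\operatorname{supp}y$ lies in $\operatorname{supp}y^n$. So in $G+w''$ it is optimal against $x^n$ among the columns other than $j$. By condition 2 and continuity, it is also better than column $j$ for large $n$.

Hence $(x^n,y)\in\mathrm{Nash}(G+w'')\subseteq N$. Since $x^n_i>0$, this contradicts condition 1. ∎

### 4.3 Proofs of the Theorems

*Proof of Theorem 2.* Suppose $G$ is a block game. The equilibrium correspondence has a closed graph, so by Lemma 1 all equilibria of all games near $G$ lie in $\mathrm{Nash}(G)$. Hence a separated triple close enough to the origin does not unsettle $G$.

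Conversely, suppose a separated triple $W$ does not unsettle $G$. Let $N^\circ$ be the set of equilibria of $G$ that lie in no block face. By Lemma 1, $N^\circ$ is open and closed in $N$. By Lemma 3, each of its points uses at least two rows and at least two columns. If $N^\circ$ is empty, then (I1) and Lemma 1 show that there is exactly one block, so $G$ is a block game. We assume $N^\circ\ne\emptyset$ and derive a contradiction.

**Step 1: an equilibrium of minimal support.** Choose $\sigma^*=(x^*,y^*)\in N^\circ$ whose supports $I,J$ minimize $|I|+|J|$. We claim that $\sigma^*$ is the only point of $N^\circ$ supported in $I\times J$.

Any other such point $(x,y)$ has supports exactly $I$ and $J$, by minimality. Say $x\ne x^*$; the case $y\ne y^*$ is symmetric. Extend the segment from $x^*$ through $x$ to a point $x'$ on the boundary of $\Delta I$. Then $u_2(x',\cdot)$ is constant on $J$. By Lemma 2, the segment from $\sigma^*$ to $(x',y^*)$ lies in $N$, and being connected it lies in $N^\circ$. This contradicts minimality.

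**Step 2: two cells.** No block $R\times C$ has $I\subseteq R$, since then $J\subseteq B_2(x^*)=C$ and $\sigma^*$ would lie in its face. The row sets of blocks are disjoint, so there are distinct $i_1,i_2\in I$ that are not rows of a common block. Choose $j_1,j_2\in J$ in the same way.

Among the four cells of $\{i_1,i_2\}\times\{j_1,j_2\}$, two cells in the same row or column cannot both belong to blocks, because they would belong to the same block. So after exchanging $j_1$ and $j_2$ if necessary, neither $(i_1,j_2)$ nor $(i_2,j_1)$ belongs to a block. It follows that
$$\text{every block avoids both row }i_1\text{ and column }j_1,\text{ or avoids both row }i_2\text{ and column }j_2.\tag{4}$$
Exchanging the labels $1$ and $2$ for rows and columns together, we may also assume $y^*_{j_1}\ge y^*_{j_2}$.

**Step 3: four games.** Let $p$ be the vector of $W$ with the smallest first coordinate. Of the other two, let $q$ be the one with the smaller second coordinate, and let $m$ be the remaining one. Thus
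$$p_1<m_1,\qquad p_1<q_1,\qquad q_2<m_2.$$
Let $r$ be whichever of $m,q$ has the smaller first coordinate. Let $c$ be whichever of $m,p$ has the smaller second coordinate. For $a,b\in\{0,1\}$, define $w^{ab}:A\to W$ as follows.

| | $j_1$ | $j_2$ | rest of $J$ | outside $J$ |
|---|---|---|---|---|
| $i_1$ | $m$ if $a=0$; $p$ if $a=1$ | $m$ | $m$ | $c$ |
| $i_2$ | $m$ | $m$ if $b=0$; $q$ if $b=1$ | $m$ | $q$ |
| rest of $I$ | $m$ | $m$ | $m$ | $q$ |
| outside $I$ | $p$ | $r$ | $p$ | $p$ |

Each $w^{ab}$ has the following properties.

- **(P1)** The vector $p$ does not occur in row $i_2$ or column $j_2$. The vector $q$ does not occur in row $i_1$ or column $j_1$.
- **(P2)** In the first coordinate, each row outside $I$ is entrywise at most every other row.
- **(P3)** In the second coordinate, and on the rows of $I$, each column outside $J$ is entrywise at most every other column.

Write $G^{ab}=G+w^{ab}$. The profile $\sigma^*$ is a quasi-strict equilibrium of $G^{00}$. Indeed, $w^{00}=m$ on $I\times J$, while a row outside $I$ and a column outside $J$ receive, respectively,
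$$y^*_{j_2}r_1+(1-y^*_{j_2})p_1<m_1\qquad\text{and}\qquad x^*_{i_1}c_2+(1-x^*_{i_1})q_2<m_2.$$

It is not an equilibrium of the other three games. By (2) for rows $i_1$ and $i_2$, that would require
$$a\,y^*_{j_1}(p_1-m_1)=b\,y^*_{j_2}(q_1-m_1).$$
If $a\ne b$, exactly one side is zero. If $a=b=1$, the left side is at most $y^*_{j_2}(p_1-m_1)$, which is smaller than the right side.

**Step 4: the other equilibria.** Let $(x,y)\ne\sigma^*$ be an equilibrium of $G^{ab}$ that lies in $N^\circ$. We claim that $w^{ab}$ is identically $p$ or identically $q$ on its support. By Step 1, the support is not contained in $I\times J$.

Suppose $x$ uses a row outside $I$. By (2) and (P2), all rows used by $x$ have the same first coordinates on $\operatorname{supp}y$. Since $W$ is separated, they have the same entries there. So each column is constant on the support. By (2) for player 2, these constants have the same second coordinate, and hence coincide. As $y$ uses a column other than $j_2$, the common value is $p$.

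Otherwise, $x$ is supported in $I$ and $y$ uses a column outside $J$. The same argument, with (P3) and the players exchanged, shows that $w^{ab}$ is constant on the support. As $x$ uses a row other than $i_1$, the value is $q$. This proves the claim.

All equilibria of $G^{ab}$ lie in $N$. Therefore $\mathrm{Nash}(G^{ab})$ is the disjoint union of:

- $\{\sigma^*\}$, present only when $a=b=0$;
- the set $P^{ab}$ of its points in $N^\circ$ with $w^{ab}\equiv p$ on the support;
- the set $Q^{ab}$ of its points in $N^\circ$ with $w^{ab}\equiv q$ on the support;
- the sets $F^{ab}=F\cap\mathrm{Nash}(G^{ab})$, one for each block face $F$ of $G$.

These finitely many sets are closed, so each is isolated. Below, $\operatorname{ind}$ denotes the index in the corresponding game $G^{ab}$.

**Step 5: each remaining index ignores one cell.** A profile that uses neither row $i$ nor column $j$ remains an equilibrium when the cell $(i,j)$ is changed. We combine this observation with Lemma 4.

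*The index of $P^{ab}$ does not depend on $b$.* By (P1), points of $P^{ab}$ use neither $i_2$ nor $j_2$, so $P^{a0}=P^{a1}$. Take $(x,y)$ in this set. Every entry of row $i_2$ has first coordinate greater than $p_1$, yet $i_2$ is not a profitable deviation in $G^{ab}$. Hence $i_2\notin B_1(y)$, which is condition 1.

If $p$ is not player 2's worst vector, condition 2 follows from $u_2(x,j_2)\le u_2(x,y)$. If it is, then every entry of column $j_2$ has second coordinate greater than $p_2$, and condition 2 follows because $j_2$ is not a profitable deviation in $G^{ab}$. So Lemma 4 applies to the cell $(i_2,j_2)$.

*The index of $Q^{ab}$ does not depend on $a$.* By (P1), $Q^{0b}=Q^{1b}$. Take $(x,y)$ in this set. Since $y$ uses a column other than $j_2$, the strategy $x$ is supported in $I\setminus\{i_1\}$. On those rows, column $j_1$ has entry $m$, and $m_2>q_2$. Hence $j_1\notin B_2(x)$. Also $u_1(i_1,y)+p_1<u_1(x,y)+q_1$. So Lemma 4, with the players exchanged, applies to the cell $(i_1,j_1)$.

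*The index of each $F^{ab}$ is independent of $a$ or independent of $b$.* By (4), the block avoids row $i_k$ and column $j_k$ for some $k$. On its face we have $i_k\notin B_1(y)$ and $j_k\notin B_2(x)$. So Lemma 4 applies to the cell $(i_k,j_k)$.

**Step 6: the contradiction.** By (I3), $\sigma^*$ has index $\epsilon=\pm1$ in $G^{00}$. By (I1),
$$1=\epsilon\cdot\mathbf 1[a=b=0]+\operatorname{ind}P^{ab}+\operatorname{ind}Q^{ab}+\sum_F\operatorname{ind}F^{ab}.$$
Multiply by $(-1)^{a+b}$ and sum over $a,b\in\{0,1\}$. Every term that is independent of $a$ or of $b$ cancels. We are left with $0=\epsilon$, a contradiction. ∎

Example 2 shows that three vectors are needed in Theorem 2: the pair $\{(2,3),(3,2)\}$ does not unsettle that game.

**Proposition 1.** Let $G$ be a 2-player game with $V=V_1\times V_2$, where each $V_k$ is an interval or a point. Then $\tau(G)=1+t^*(G)$.

*Proof.* We first show that $\sigma$ is an equilibrium of $G+w$ for some $w:A\to tV$ exactly when $r_k(\sigma)\le tL_k$ for both $k$. The condition is necessary because $w_k$ varies by at most $tL_k$. For sufficiency, set
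$$w_k(a)=t\min V_k+\max_{a'\in A_k}u_k(a',\sigma_{-k})-u_k(a_k,\sigma_{-k})$$
if $a_k\in\operatorname{supp}\sigma_k$, and $w_k(a)=t\min V_k$ otherwise. Thus $t^*(G)$ is the least $t$ for which $tV$ unsettles $G$.

We always have $tV\subseteq E_t$. If $t<\tau(G)$, every SPE of $G(t)$ plays a stage equilibrium after every history, so convexity of $V$ gives $E_t=tV$. The result follows from (1). ∎

*Proof of Theorem 1.* Suppose $G$ is not a block game. If $V$ contains a separated triple, Theorem 2 and (1) give $\tau(G)=2$.

In any case, $V$ contains two vectors $v,v'$ that differ in both coordinates. To see this, take two vectors with different first coordinates. If their second coordinates agree, any vector with another second coordinate differs from one of them in both coordinates. Now $\{2v,\,v+v',\,2v'\}$ is a separated triple in $E_2$, so $\tau(G)\le3$.

Suppose $G$ is a block game. On $\mathrm{Nash}(G)=\Delta R\times\Delta C$, player 1's payoff depends only on $y$, and player 2's only on $x$. So $V$ is a product of intervals, and Proposition 1 applies. ∎

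**Corollary 1.** If $G$ is a 2-player game with $V$ finite, $|V_1|>1$ and $|V_2|>1$, then $\tau(G)\le3$.

*Proof.* The set $V_1$ is not an interval, so $G$ is not a block game. ∎

## 5 The Nondegenerate Case

A 2-player game is *nondegenerate* if no mixed strategy with support size $k$ has more than $k$ pure best responses. In such a game, every equilibrium is quasi-strict, has supports of equal size, and is determined by its supports [16]. In particular, there are finitely many equilibria. The degenerate games of a given size lie in a proper algebraic subset of the payoff space.

**Theorem 3 (2-player, nondegenerate).**

1. Let $G$ be a nondegenerate 2-player game. If $|V|=1$, then $\tau(G)=\infty$. Otherwise $\tau(G)\le3$.
2. Fix $A_1$ and $A_2$. Outside a proper algebraic subset of the payoff space, $\tau(G)=2$ if $G$ has more than one equilibrium, and $\tau(G)=\infty$ otherwise.

We first treat the case that Corollary 1 does not cover.

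**Lemma 5.** If $G$ is nondegenerate, $|V_1|>1$ and $|V_2|=1$, then $\tau(G)=2$.

*Proof.* Suppose $V$ does not unsettle $G$. Choose $v,v'\in V$ with $v'_1<v_1$. For $X\subseteq A$, obtain $G_X$ from $G$ by adding $v'$ on $X$ and $v$ elsewhere. Up to constants, this charges player 1 a fixed penalty on $X$ and leaves player 2's payoffs unchanged. By assumption, $\mathrm{Nash}(G_X)\subseteq\mathrm{Nash}(G)$.

We claim that every equilibrium $(x,y)$ of $G_X$ is quasi-strict. Player 2's best responses are the same as in $G$. Suppose a row $i\notin\operatorname{supp}x$ is a best response to $y$ in $G_X$. Consider the vectors $x'$ supported on $\operatorname{supp}x\cup\{i\}$ that sum to $1$ and make $u_2(x',\cdot)$ constant on $\operatorname{supp}y$. There is one more unknown than there are equations, so these vectors include a line through $x$. Moving slightly along the line in a direction with $x'_i\ge0$ gives infinitely many equilibria $(x',y)$ of $G_X$. This is impossible, so the claim holds. By (I1) and (I3), each $G_X$ has an odd number of equilibria.

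If all equilibria of $G$ were pure, they would be strict, and by (I1) and (I3) there would be only one. So an equilibrium $\sigma^*=(x^*,y^*)$ of largest support size has supports $I=\{i_1,\dots,i_k\}$ and $J=\{j_1,\dots,j_k\}$ with $k\ge2$. Let $\Gamma$ consist of the cells $(i_1,j_1),\dots,(i_k,j_k)$, together with $(i_1,j_2)$ if $y^*$ is uniform on $J$.

We count the pairs $(X,\sigma)$ with $X\subseteq\Gamma$ and $\sigma\in\mathrm{Nash}(G_X)$. The total is a sum of $2^{|\Gamma|}$ odd numbers, so it is even.

*Each $\sigma=(x,y)\ne\sigma^*$ occurs in an even number of pairs.* It suffices to find a cell of $\Gamma$ whose membership in $X$ never affects whether $\sigma\in\mathrm{Nash}(G_X)$. If $y$ omits a column of $J$, take a cell in that column.

Otherwise $\operatorname{supp}y=J$, by maximality. Then $\operatorname{supp}x$ has size $k$ and differs from $I$, so $x$ uses a row that is never penalized. By (2), $\sigma\in\mathrm{Nash}(G_X)$ requires that $X$ avoid the support of $\sigma$. This is also sufficient, since only deviations are then penalized. So any cell of $\Gamma$ in a row of $I\setminus\operatorname{supp}x$ will do.

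*The equilibrium $\sigma^*$ occurs in an odd number of pairs.* It occurs with $X=\emptyset$. By (2), any other $X$ must give all rows of $I$ the same positive expected penalty. If $y^*$ is not uniform, there is no such $X$. If $y^*$ is uniform, there are two, namely the subsets of $\Gamma$ with one cell in each row of $I$. They give the same expected penalties, so $\sigma^*$ occurs with both or with neither.

The total is therefore odd, a contradiction. ∎

*Proof of Theorem 3.* If $|V|=1$, backward induction gives $\tau(G)=\infty$. The rest of part 1 follows from Corollary 1 and Lemma 5, exchanging the players if necessary.

For part 2, let $U$ be the square submatrix of $u_1$ on $I\times J$, and put
$$f_{IJ}=\frac{\det U}{\mathbf 1^{\top}\operatorname{adj}(U)\mathbf 1}.$$
When the denominator is nonzero, an equilibrium with supports $I,J$ pays player 1 exactly $f_{IJ}$. When $U$ is the identity matrix, the partial derivative of $f_{IJ}$ in each entry of $U$ is $|I|^{-2}$. So $f_{IJ}$ depends on exactly the entries in $I\times J$, and different pairs of supports give different rational functions. The same holds for player 2.

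Hence, outside a proper algebraic set, $G$ is nondegenerate and distinct equilibria have payoffs that differ in both coordinates. The number of equilibria is odd, so if it exceeds one then $V$ contains a separated triple. Such a game is not a block game, and Theorem 1 gives $\tau(G)=2$. ∎

*Remark.* The bounds of two and three rounds also hold when payoffs are discounted by any common factor $\delta>0$. The proofs of Theorem 2 and Lemma 5 do not depend on the size of the continuation payoffs. For three rounds, use the separated triple $\{\delta v+\delta^2v,\ \delta v+\delta^2v',\ \delta v'+\delta^2v'\}$.

## 6 The 3-Player Case

With three players, two isolated equilibria of opposite index can share a support. A continuation payoff can then destroy both without forcing a new equilibrium to appear. We use this to build games in which a long delay is robust.

**Theorem 4 (3-player, robust delay).** For every integer $T\ge2$, there is a nonempty open set of $2\times2\times5$ games $G$ with $T<\tau(G)<\infty$.

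Fix $\alpha,\beta,\kappa\in(0,1)$ that are algebraically independent over $\mathbb Q$. Players 1 and 2 have actions $0,1$. Player 3 has actions $0,1$ and three *exits* $e_1,e_2,e_3$. We call $\{0,1\}^3$ the *core*. Write
$$\xi=a_1-\alpha,\qquad\eta=a_2-\beta,\qquad\rho=a_3-\tfrac12,$$
where $\rho$ is defined only on the core. For $M>0$, define the game $G_M$ by
$$u(a)=\frac1M\big(a_1(\rho-\eta),\ a_2(\xi-\rho-\xi\rho),\ a_3(\xi-\eta)\big)\quad\text{on the core},$$
$$u(a_1,a_2,e_l)=\big(-Ma_1,\ -\kappa Ma_2,\ M^2\phi_l-M\big),\quad\text{where }(\phi_1,\phi_2,\phi_3)=(\xi,\ \eta,\ -\xi-\eta).$$

Let $d=(0,0,e_3)$. Let $\sigma^\circ$ be the profile on the core in which the players choose action $1$ with probabilities $\alpha,\beta,\frac12$. For $z:A\to\{0,1,\dots,T^2\}$, the game $G_M+z$ adds $z$ to every player's payoff.

**Lemma 6.** For all sufficiently large $M$, the following hold in $G_M+z$ for every such $z$.

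1. The profile $d$ is a strict equilibrium, and the exits are strictly inferior against $\sigma^\circ$.
2. If $\sigma\ne d$ is an equilibrium, then $\sigma=\sigma^\circ$ and $z$ is constant on the core.

*Proof.* For large $M$, players 1 and 2 strictly prefer action $0$ whenever player 3 exits, and $e_3$ is the unique best response to $(0,0)$. So $d$ is strict, and it is the only equilibrium in which player 3 surely exits. Against $\sigma^\circ$, an exit pays at most $T^2-M<0$, while actions $0$ and $1$ pay at least $0$. This proves part 1.

Suppose part 2 fails for arbitrarily large $M$. There are finitely many $z$, so it fails for one fixed $z$ along a sequence $M\to\infty$. Choose a violating equilibrium for each such $M$, and let $\zeta<1$ be its probability of an exit. We now write $\xi,\eta$ for their expected values, and $\rho$ for its expected value given no exit. Passing to a subsequence, we may assume that the set of actions in $\{0,1\}$ used by player 3 is fixed.

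One of those actions is optimal, so $\max(\xi,\eta,-\xi-\eta)=O(1/M)$. Hence $\xi,\eta=O(1/M)$, and players 1 and 2 both mix for large $M$. Let $c_k$ be player $k$'s expected gain in $z$ from action $1$ over action $0$, given no exit. The indifference conditions of players 1 and 2 are
$$\begin{aligned}(1-\zeta)\Big(c_1+\frac{\rho-\eta}M\Big)&=\zeta\,(M+O(1)),\\(1-\zeta)\Big(c_2+\frac{\xi-\rho-\xi\rho}M\Big)&=\zeta\,(\kappa M+O(1)).\end{aligned}\tag{5}$$
The left sides are bounded. So $\zeta=O(1/M)$ and $c_2-\kappa c_1\to0$.

Suppose player 3 uses both $0$ and $1$. Then the expectation of $z(a_1,a_2,1)-z(a_1,a_2,0)$ equals $(\eta-\xi)/M$, which tends to $0$. So the multilinear extension of this integer-valued function vanishes at $(\alpha,\beta)$. By algebraic independence, the function is identically zero.

Thus, whether player 3 uses one of the actions $0,1$ or both, $z$ agrees on the actions used with a function $\bar z(a_1,a_2)$. It follows that
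$$\begin{aligned}c_1&\to(1-\beta)\big(\bar z(1,0)-\bar z(0,0)\big)+\beta\big(\bar z(1,1)-\bar z(0,1)\big),\\c_2&\to(1-\alpha)\big(\bar z(0,1)-\bar z(0,0)\big)+\alpha\big(\bar z(1,1)-\bar z(1,0)\big).\end{aligned}$$
Since $c_2-\kappa c_1\to0$, algebraic independence forces all four differences to vanish. So $\bar z$ is constant, and $c_1=c_2=0$ exactly.

For large $M$, the right sides of (5) are nonnegative. Therefore
$$\rho\ge\eta\qquad\text{and}\qquad\xi-\rho-\xi\rho\ge0.$$
These inequalities give $\rho\to0$, so player 3 uses both $0$ and $1$. Hence $z$ is constant on the core, and player 3's indifference gives $\xi=\eta$.

The inequalities now read $0\le\rho-\xi\le-\xi\rho$. So $\xi\le0\le\rho$ and $|\xi|+|\rho|\le|\xi||\rho|$. As $|\xi|,|\rho|<1$, we get $\xi=\eta=\rho=0$, and (5) then gives $\zeta=0$. The equilibrium is $\sigma^\circ$ and $z$ is constant on the core, so part 2 is not violated after all. ∎

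*Proof of Theorem 4.* Fix $M$ as in Lemma 6. Distances are in the maximum norm.

**Step 1: nearby games.** We claim that there is $\varepsilon\in(0,1)$ with the following property.

> $(\ast)$ Let $G$ be within $\varepsilon$ of $G_M$. Let $w:A\to\mathbb R^3$ be within $\varepsilon$ of $(z,z,z)$ for some $z:A\to\{0,\dots,T^2\}$, and suppose $w$ is constant on the core if $z$ is. Then every equilibrium of $G+w$ is an equilibrium of $G$, and $w$ is constant on its support.

There are finitely many $z$, and the equilibrium correspondence has a closed graph. So for small $\varepsilon$, Lemma 6 places each equilibrium of $G+w$ near $d$ or near $\sigma^\circ$, and the latter only if $z$ is constant on the core.

An equilibrium near $d$ equals $d$, by strictness, and $d$ is also an equilibrium of $G$. An equilibrium near $\sigma^\circ$ has the core as its support, and $w$ is constant there. Its indifference conditions therefore hold in $G$, where the exits are also strictly inferior. This proves $(\ast)$.

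Adding to a player's payoff a function of the other players' actions changes no equilibria. So the conclusion of $(\ast)$ still holds after any such addition to $G$.

**Step 2: a game with three equilibria.** For small $\theta>0$, obtain $G'$ from $G_M$ by adding $\theta a_1/M$ to player 1's payoff on the core. We take $\theta$ small enough that $G'$ is within $\varepsilon/2$ of $G_M$. As in Step 1, the equilibria of $G'$ are $d$ and the solutions near $\sigma^\circ$ of
$$\rho-\eta+\theta=0,\qquad\xi-\rho-\xi\rho=0,\qquad\xi=\eta.$$
Eliminating $\rho$ and $\eta$ through the two linear equations leaves $\xi^2-\theta\xi-\theta=0$. This has two simple real roots near $0$. So $G'$ has exactly three equilibria, and each player's strategies in them are pairwise distinct. By the implicit function theorem and the closed graph property, every game near $G'$ also has exactly three equilibria, one near each of these.

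**Step 3: setting the equilibrium payoffs.** Fix a player and list the three equilibria in any order. Distinct probability vectors are linearly independent. So some function of one opponent's action has mean $1$ in the first equilibrium and mean $0$ in the second. Likewise, some function of the other opponent's action has mean $1$ in the first and mean $0$ in the third. Their product has means $1,0,0$ in the three equilibria.

Adding combinations of such products to the payoffs turns $G'$ into a game $G''$ whose three equilibria pay $(0,0,0)$, $(1,1,1)$ and $(T,T,T)$. Let $\mathcal U$ be a small open neighborhood of $G''$. Each $G\in\mathcal U$ satisfies the conclusion of $(\ast)$ and has exactly three equilibria. Their payoffs $v^0,v^1,v^2$ are within $\varepsilon/T$ of these three vectors.

**Step 4: the onset.** Fix $G\in\mathcal U$. We show by induction on $t=1,\dots,T-1$ that $E_t$ consists of sums of $t$ vectors from $\{v^0,v^1,v^2\}$ and does not unsettle $G$. The first assertion holds for $t=1$.

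Suppose the first assertion holds for $t$. A sum $n_0v^0+n_1v^1+n_2v^2$ with $n_0+n_1+n_2=t$ is within $\varepsilon$, in each coordinate, of the integer $n_1+Tn_2\in\{0,\dots,T^2\}$. Since $n_1<T$, this integer determines $(n_0,n_1,n_2)$. So every $w:A\to E_t$ satisfies the hypotheses of $(\ast)$. Hence $E_t$ does not unsettle $G$, and $E_{t+1}\subseteq V+E_t$. This completes the induction, and (1) gives $\tau(G)>T$.

Finally, take a pure profile $a\notin\mathrm{Nash}(G)$. Let $w$ equal $tv^2$ at $a$ and $tv^0$ elsewhere. Since $v^2$ exceeds $v^0$ in every coordinate, $a$ is an equilibrium of $G+w$ for large $t$. So $\tau(G)<\infty$. ∎

*Remark.* Two questions about 2-player games remain open. First, our results do not cover the degenerate games in which one player has a unique equilibrium payoff and the other player's equilibrium payoffs do not form an interval. Second, Example 2 is degenerate, and we do not know whether a nondegenerate game can have onset exactly three.

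## 7 Related Work

The closest work is that of Yang and Rinard [17]. They introduced local suboptimality, characterized when it can occur with two players, and gave the payoff-dependent bounds and the example of large onset discussed above. To our knowledge, no earlier result bounds the onset independently of the payoffs for general or generic 2-player games.

Using several stage equilibria as rewards and punishments goes back to Benoît and Krishna [3] and Friedman [6], and the last paragraph of the proof of Theorem 4 is their argument. The finite-horizon folk theorems [3, 8, 10, 15] describe the payoffs attainable as the horizon grows, while we study the shortest horizon at which repetition can change play. The decomposition behind (1) is the standard one associated with Abreu, Pearce and Stacchetti [1].

A player who mixes between actions with unequal stage payoffs must be compensated exactly. Yang and Rinard show that this is an arithmetic obstruction when the opponent cannot mix [17, Theorem 3], and our use of algebraic independence in Section 6 builds on that observation. Cavounidis et al. [5] find a related rigidity under imperfect public monitoring, for equilibria that must work for all high discount factors at once. Extra actions that enforce constraints and lead to a fallback equilibrium, like our exits, are familiar from hardness reductions [4, 7].

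The equilibrium index was developed by Shapley [14], by Gül, Pearce and Stacchetti [9], and by Ritzberger [13]. Block faces are a special case of the strict equilibrium sets studied by Balkenborg and Schlag [2]. Pahl and Pimienta [12] apply the index to a twice-repeated game, to test whether its equilibria are robust to small payoff perturbations. We instead compare indices across continuation payoffs of fixed size, in order to show that a new equilibrium exists.
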